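# Assortment Competition with Marginal Distributions: A Sharp Threshold and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

Under the marginal distribution model (MDM), a single retailer secures half of its optimal profit by offering the best profit-nested assortment. We ask whether a market settles when several retailers apply this rule against one another. The retailers carry disjoint products with fixed unit profits and face no shelf constraints. The answer depends on the *spread* $\rho$, the ratio of the largest to the smallest hazard rate of the marginals. With exponential marginals, a pure Nash equilibrium can fail to exist for every $\rho>1$. An equilibrium among profit-nested assortments nevertheless always exists when $\rho\le 2$, and can fail to exist for every $\rho>2$. For arbitrary marginals of spread at most $\rho$ and any number of retailers, we give an algorithm that finds nearly stable profit-nested assortments. As $\rho\to\infty$, no retailer can gain more than a factor $(1+o(1))\sqrt{2\rho/\ln\rho}$ from a profit-nested deviation, or twice this factor from an arbitrary deviation. A duopoly with four products shows that the first bound is asymptotically exact and that the second has the right order.

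*Key words*: assortment competition, marginal distribution model, profit-nested assortment, pure Nash equilibrium, approximate equilibrium

## 1. Introduction

A common way to choose an assortment is to rank products by unit profit and carry those above a cutoff. Such *profit-nested* assortments are optimal under the multinomial logit (MNL) model. Sun, Ahipasaoglu and Li (henceforth Sun et al.) prove that the best of them earns at least half of the optimum under every MDM, a class that also contains several multi-purchase models.

Their guarantee applies directly to a retailer with competitors, because the rivals' products can be merged into the outside option. Each retailer therefore has a simple and nearly optimal response to any fixed market. But the market is not fixed. One retailer's response changes the problem of the others, and these revisions need not end. Under MNL, suitably initialized revisions do end (Besbes and Sauré 2016). We are not aware of an earlier study of this issue under MDM.

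We consider retailers with disjoint product sets, fixed unit profits and no shelf constraints. We assume that all hazard rates lie within a factor $\rho$ of one another, so $\rho=1$ is MNL. Three questions organize the paper.

1. **Existence.** Does a pure Nash equilibrium survive a small departure from MNL?

   *No. Proposition 1 gives a counterexample with exponential marginals for every $\rho>1$. Existence is restored if each retailer's products share one exponential scale parameter (Proposition 2).*

2. **Stability of the Heuristic.** Is there a market in which every retailer offers its best profit-nested assortment?

   *With exponential marginals, such a market always exists if $\rho\le2$ (Theorem 1). The constant 2 cannot be increased (Theorem 2).*

3. **Approximation Ratio.** How close to equilibrium can the market always be brought?

   *For general marginals and profit-nested deviations, the best possible factor is asymptotic to $\sqrt{2\rho/\ln\rho}$, whatever the number of retailers. With unrestricted assortments, it is asymptotically between one and two times this quantity (Theorems 3 and 4). Thus the half guarantee has no constant-factor counterpart under competition.*

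Section 2 discusses earlier work, and Section 3 sets up the game. Sections 4 and 5 treat exact and approximate equilibria, and Section 6 concludes. The appendix contains the proofs.

## 2. Literature Review

### 2.1. Marginal Distribution Models

MDM is due to Natarajan et al. (2009). Alternative $j$ has deterministic utility $v_j$ and a noise term with c.d.f. $F_j$. When offered, it is chosen with probability $1-F_j(\lambda-v_j)$, where $\lambda$ makes the probabilities sum to one. Exponential marginals with scale parameters (hazard rates) $\alpha_j$ give the marginal exponential model (MEM) of Mishra et al. (2014). Equal scale parameters give MNL.

Sun et al. show that MEM is equivalent to the positive multiple-discrete-choice (p-MDC) model, whose utility exponents $\sigma_j$ correspond to $\alpha_j=1/(1-\sigma_j)$. Their assortment results concern one retailer.

### 2.2. Assortment Competition

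The closest work is Besbes and Sauré (2016). For MNL with disjoint product sets, even under display constraints, they show that iterated best responses reach a Pareto-dominant equilibrium. Nip et al. (2022) study assortment games under the Markov chain model. Federgruen and Hu (2015) study price and assortment competition based on linear demand.

Theorem 1 uses the monotone iteration of Topkis (1979), and our contribution there is the condition under which responses are monotone. Proposition 2 adapts a familiar potential argument for logit-type demand (see Monderer and Shapley 1996, Nocke and Schutz 2018).

### 2.3. Approximate Pure Equilibria

The smallest attainable approximation factor has been studied for weighted congestion games. With polynomial costs of degree $d$, Caragiannis and Fanelli (2021) give an upper bound of $d$. Christodoulou et al. (2023) give a lower bound of order $\sqrt d$, up to a logarithm. Those results do not cover the present game.

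One step of our upper bound uses a harmonic-sum estimate of the kind in Berbeglia and Joret (2020). Our lower bound resembles the price cycle of Edgeworth (1925). Table 1 collects the results.

| source | choice model | equilibrium | nested equilibrium | best factor, unrestricted assortments |
|---|---|---|---|---|
| Besbes and Sauré (2016) | MNL | exists | exists | 1 |
| This paper | MEM, one scale per retailer | exists | exists | 1 |
| | MEM, $1<\rho\le2$ | may fail | exists | at most 2 |
| | MEM, $\rho>2$ | may fail | may fail | $\rho^{1/2+o(1)}$ |
| | MDM, $\rho>2$ | may fail | may fail | $\Theta(\sqrt{\rho/\ln\rho})$ |

**Table 1 Pure equilibria in assortment competition. Asymptotic entries refer to $\rho\to\infty$.**

## 3. Assortment Competition under MDM

The product set $\mathcal Q=\{1,\dots,Q\}$ is partitioned into nonempty sets $\mathcal Q_1,\dots,\mathcal Q_m$, one for each retailer. Product $j$ has unit profit $p_j>0$, and $0$ denotes the outside option.

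**Assumption 1 (spread at most $\rho$)** *There are positive functions $x_j$ on $\mathbb R$, for $j\in\mathcal Q\cup\{0\}$, such that*
$$e^{t}\le \frac{x_j(u+t)}{x_j(u)}\le e^{\rho t}\qquad\text{for all }u\in\mathbb R,\ t\ge0. \tag{1}$$
*When $S\subseteq\mathcal Q$ is offered, alternative $j\in S\cup\{0\}$ has share $x_j(u)$. The clearing point $u$ is the unique solution of $x_0(u)+\sum_{j\in S}x_j(u)=1$.*

Assumption 1 is in force throughout. It holds if the marginals are absolutely continuous on half-lines and have hazard rates in $[\alpha,\rho\alpha]$ there. To see this, set $x_j(u)=1-F_j(-u/\alpha-v_j)$ until this curve reaches one, and continue it with logarithmic slope one. The continuation affects no choice probability. Conversely, any curves satisfying (1) define an MDM through $v_j=0$ and $1-F_j(\lambda)=\min\{1,x_j(-\lambda)\}$.

Under MEM, $x_j(u)=w_je^{\alpha_ju}$ with $w_j>0$. After rescaling $u$, we may take $\rho=\alpha_{\max}/\alpha_{\min}$, where the outside option is included.

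A *profile* assigns an assortment $S_r\subseteq\mathcal Q_r$ to each retailer $r$. Retailer $r$ earns $\sum_{j\in S_r}p_jx_j(u)$, where $u$ is the clearing point of $S_1\cup\dots\cup S_m$.

Fix one retailer, and let $q_1>\dots>q_K$ be its distinct unit profits. Its profit-nested assortment of *level* $k\in\{1,\dots,K\}$ is the set $\mathcal N_k$ of its products with profit at least $q_k$.

**Definition 1** *Let $c\ge1$. A profile is a **$c$-equilibrium** if no retailer can earn more than $c$ times its current profit by changing its assortment. A profile of profit-nested assortments is a **nested $c$-equilibrium** if no retailer can do so by changing to another profit-nested assortment. We omit $c$ when $c=1$.*

Put $\mathcal N_0=\emptyset$. When the rivals together offer $T$, define
$$X_k=\sum_{j\in\mathcal N_k}x_j,\qquad R_k=\sum_{j\in\mathcal N_k}p_jx_j,\qquad E_T=x_0+\sum_{j\in T}x_j .$$
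Let $u_k(T)$ solve $X_k+E_T=1$. The share and profit of level $k$, and the best profit-nested profit, are
$$s_k(T)=X_k(u_k(T)),\qquad \pi_k(T)=R_k(u_k(T)),\qquad M(T)=\max_{1\le k\le K}\pi_k(T).$$
A level attaining $M(T)$ is a *best level*. We drop the argument $T$ when it is fixed.

**Lemma 1** *The following properties hold.*

*(a) As $k$ increases, $u_k$ strictly decreases and $s_k$ strictly increases. Enlarging $T$ does not increase $u_k$, $s_k$, $\pi_k$ or $M$. Moreover, $\pi_k\ge q_ks_k$ for $k\ge1$.*

*(b) For $0\le k<K$, any assortment of the retailer with total share $s\ge s_k$ earns at most $\pi_k+q_{k+1}(s-s_k)$.*

*(c) If $j\le k$, then $\pi_j\le(1-s_k)^{-\rho}\pi_k$.*

*(d) Every unrestricted best response contains $\mathcal N_1$.*

Part (d) is the competitive form of Proposition 4 of Sun et al., and the next corollary is the competitive form of their Theorem 5. Appendix A.1 proves both statements.

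**Corollary 1** *Every nested $c$-equilibrium is a $2c$-equilibrium.*

## 4. Exact Equilibria

### 4.1. Unrestricted Assortments

We first show that the existence theorem for MNL is fragile.

**Proposition 1** *For every $\rho>1$, there is an MEM duopoly with five products and scale parameters in $\{1,\rho\}$ that has no equilibrium.*

The construction is in Appendix A.2. One retailer chooses between two equally profitable products with different scales. Its choice barely moves the clearing point, but it changes how much the rival loses by expanding. Under MEM, differences of scale within a retailer are necessary for such an example.

**Proposition 2** *Under MEM, suppose that all products of retailer $r$ have a common scale parameter $\alpha^{(r)}$, for each $r$. Then an equilibrium and a nested equilibrium both exist, whatever the spread.*

See Appendix A.3 for the proof.

### 4.2. A Sharp Condition for Nested Equilibria

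One algorithm serves both this section and the next. Given $c\ge1$, call level $k$ *acceptable* against $T$ if $\pi_k(T)\ge M(T)/c$.

**Algorithm 1** Ascending profit-nested responses

**Input** $c$

1. Place every retailer at level 1.
2. **While** some retailer's level is unacceptable against its rivals' current products, select any such retailer and proceed as follows.
   - If it has no acceptable higher level, stop and report failure.
   - Otherwise, move it to the lowest acceptable level above its current one.
3. **Return** the current profile.

Products are never withdrawn. The algorithm therefore makes fewer than $Q$ moves and uses $O(Q^2)$ profit evaluations. Unless it fails, it returns a nested $c$-equilibrium.

**Assumption 2** *The curves $x_j$ are continuously differentiable with positive derivatives. For any products $i,j$ of different retailers and any $l\in\mathcal Q\cup\{0\}$, the function $x_i'x_j/x_l'$ is non-decreasing.*

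Under MEM, Assumption 2 is the triangle inequality $\alpha_l\le\alpha_i+\alpha_j$. It holds whenever $\alpha_{\max}\le2\alpha_{\min}$. In particular, it covers every p-MDC model whose exponents are all at most $1/2$.

**Lemma 2** *Under Assumptions 1 and 2, a retailer's lowest best level does not decrease when its rivals add products.*

**Theorem 1** *Under Assumptions 1 and 2, and in particular under MEM with $\alpha_{\max}\le2\alpha_{\min}$, Algorithm 1 with $c=1$ returns a nested equilibrium. Compared with any other nested equilibrium, every retailer offers a weakly smaller assortment and earns weakly more.*

Appendix A.4 proves both results. They rest on a formula for the effect of adding one profit level. For smooth curves with positive derivatives, put $D=X_k+E_T$ and $\phi=R_k'/D'$. Since $D(u_k)=1$ and
$$\pi_{k+1}=R_k(u_{k+1})+q_{k+1}\big(1-D(u_{k+1})\big),$$
we have
$$\pi_{k+1}-\pi_k=\int_{u_{k+1}}^{u_k}\big(q_{k+1}-\phi(u)\big)D'(u)\,du. \tag{2}$$
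Thus the next level raises profit exactly when $q_{k+1}$ exceeds the $D'$-weighted average of $\phi$ over $[u_{k+1},u_k]$. We call this average the *break-even profit*. It does not depend on $q_{k+1}$.

When the triangle inequality fails, a rival's expansion can raise the break-even profit. One retailer may then want to follow the other while the other wants to do the opposite.

**Theorem 2** *For every $\rho>2$, there is an MEM duopoly with four products and scale parameters in $\{1,\rho\}$ that has neither a nested equilibrium nor an equilibrium.*

The example is given in Appendix A.5.

## 5. Approximate Equilibria

We now drop Assumption 2 and write
$$g(\rho)=\sqrt{2\rho/\ln\rho}.$$

### 5.1. Guarantee of the Ascending Algorithm

Algorithm 1 can fail only if a retailer strongly regrets an earlier expansion. The following lemma limits this regret. If rivals take enough share from a large assortment, they also remove the advantage of retreating to a small one.

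**Lemma 3** *Let $T\subseteq T'$ and $1\le k<h\le K$. If $s_h(T')\le s_h(T)-s_k(T)$, then $\pi_j(T')\le\pi_k(T)$ for every $j\le k$.*

**Theorem 3** *Under Assumption 1, suppose that $c>1$ and $\varepsilon\in(0,1)$ satisfy*
$$(1-\varepsilon)^{-\rho}\le c\qquad\text{and}\qquad \varepsilon c\,\big(c-2-2\ln(1/\varepsilon)\big)\ge1. \tag{3}$$
*Then, for any number of retailers and any order of moves, Algorithm 1 returns a nested $c$-equilibrium. One may take $c=4\sqrt\rho$ for every $\rho\ge1$, and $c=(1+o(1))g(\rho)$ as $\rho\to\infty$.*

Appendices B.1 and B.2 contain the proofs. The square root has the following source. A retailer with share below $\varepsilon\approx(\ln c)/\rho$ cannot move the market enough to gain a factor $c$ by contracting. A retailer with a larger share earns at least $\varepsilon$ times its lowest unit profit. We show that an expansion worth a factor $c$ can later require a retreat worth another factor $c$ only if $c^2$ is below about $1/\varepsilon$. These conditions meet at $c^2\ln c\approx\rho$.

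### 5.2. Tightness

**Theorem 4** *For every $\eta\in(0,1)$ and all sufficiently large $\rho$, there is a duopoly with four products and spread at most $\rho$ that has the following property. At every profile, profit-nested or not, some retailer can earn more than $(1-\eta)g(\rho)$ times its profit by switching to a profit-nested assortment. There is also an MEM duopoly with this property for the factor $\sqrt\rho/(15\ln\rho)$.*

The proof is in Appendix B.3.

Let $c_{\rm nest}(\rho)$ be the infimum of the factors $c$ for which every market of spread at most $\rho$ has a nested $c$-equilibrium. Define $c_{\rm all}(\rho)$ in the same way for $c$-equilibria. Theorems 3 and 4 and Corollary 1 give the following.

**Corollary 2** *As $\rho\to\infty$,*
$$c_{\rm nest}(\rho)=(1+o(1))\,g(\rho),\qquad (1-o(1))\,g(\rho)\le c_{\rm all}(\rho)\le(2+o(1))\,g(\rho).$$
*Moreover, there is no constant $c$ for which every MEM duopoly has a $c$-equilibrium.*

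Allowing arbitrary assortments therefore does not improve the order of the guarantee attained by profit-nested ones.

## 6. Conclusion

For one retailer, the profit-nested heuristic has a guarantee that is independent of the marginals. Under competition, its stability depends on their spread. Exponential marginals always admit a nested equilibrium up to spread 2, and this threshold is sharp. For general marginals, the unavoidable incentive to deviate grows as $\sqrt{\rho/\ln\rho}$.

We have not determined the leading constant of $c_{\rm all}$, and our bounds within MEM differ by a factor of order $\sqrt{\ln\rho}$. The existence results also do not cover shared products, shelf constraints, or models in which an offered product can have zero share.

## References

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4):681–720.

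Besbes O, Sauré D (2016) Product assortment and price competition under multinomial logit demand. *Production and Operations Management* 25(1):114–127.

Caragiannis I, Fanelli A (2021) On approximate pure Nash equilibria in weighted congestion games with polynomial latencies. *Journal of Computer and System Sciences* 117:40–48.

Christodoulou G, Gairing M, Giannakopoulos Y, Poças D, Waldmann C (2023) Existence and complexity of approximate equilibria in weighted congestion games. *Mathematics of Operations Research* 48(1):583–602.

Edgeworth FY (1925) The pure theory of monopoly. *Papers Relating to Political Economy*, volume 1 (Macmillan).

Federgruen A, Hu M (2015) Multi-product price and assortment competition. *Operations Research* 63(3):572–584.

Mishra VK, Natarajan K, Padmanabhan D, Teo CP, Li X (2014) On theoretical and empirical aspects of marginal distribution choice models. *Management Science* 60(6):1511–1531.

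Monderer D, Shapley LS (1996) Potential games. *Games and Economic Behavior* 14(1):124–143.

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Science* 55(3):453–469.

Nip K, Wang C, Wang Z (2022) Competitive and cooperative assortment games under Markov chain choice model, working paper.

Nocke V, Schutz N (2018) Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica* 86(2):523–557.

Sun Z, Ahipasaoglu SD, Li X. A unified analysis for assortment planning with marginal distributions, working paper.

Topkis DM (1979) Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization* 17(6):773–787.

# Appendix

## A. Proofs for Sections 3 and 4

### A.1. Proofs of Lemma 1 and Corollary 1.

(a) All curves are positive and strictly increasing, so adding a product strictly lowers the clearing point. Since $s_k=1-E_T(u_k)$, the share increases with $k$. The functions $X_k$ and $R_k$ are non-decreasing, which gives the claims about $T$. Every product in $\mathcal N_k$ has profit at least $q_k$, so $\pi_k\ge q_ks_k$.

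(b) Let the assortment $S$ have clearing point $u$. Then $E_T(u)=1-s\le E_T(u_k)$, so $u\le u_k$. The profit of $S$ is
$$q_{k+1}s+\sum_{j\in S}(p_j-q_{k+1})x_j(u)\le q_{k+1}s+\sum_{j\in\mathcal N_k}(p_j-q_{k+1})x_j(u_k)=\pi_k+q_{k+1}(s-s_k).$$

(c) By (1), $1\ge E_T(u_j)\ge e^{u_j-u_k}(1-s_k)$. Using (1) again,
$$\pi_j\le R_k(u_j)\le e^{\rho(u_j-u_k)}\pi_k\le(1-s_k)^{-\rho}\pi_k.$$

(d) Suppose that a product of profit $q_1$ is omitted, and add it. Its share equals the total share lost by all other alternatives. The outside option loses a positive amount, so the new share strictly exceeds the loss on the retailer's other products. Those products have unit profits at most $q_1$, so the retailer's profit strictly increases.

For Corollary 1, note that every assortment has share in $[s_k,s_{k+1}]$ for some $0\le k<K$. By (b) and (a), it earns at most
$$\pi_k+q_{k+1}s_{k+1}\le\pi_k+\pi_{k+1}\le2M. \qquad ■$$

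### A.2. Proof of Proposition 1.

Retailer A has products $a,a_1,a_2$ with profits $1,p,p$. Retailer B has products $b,b'$ with profits $1,p'$. We choose $p,p'\in(0,1)$ below. For small $\delta>0$, let
$$x_a=x_{a_1}=x_b=\tfrac14e^u,\qquad x_{a_2}=\tfrac14e^{\rho u},\qquad x_{b'}=2\delta e^u,\qquad x_0=(\tfrac14-\delta)e^{\rho u}.$$
By Lemma 1(d), any equilibrium offers $a$ and $b$, so we consider only such profiles.

*Retailer A.* Against $T$, an assortment containing $a$ with clearing point $u$ earns
$$\psi_T(u)=x_a(u)+p\big(1-x_a(u)-E_T(u)\big).$$
At $\delta=0$, both choices of $T$ give the same function $\psi$, and
$$\psi'(u)=\tfrac14e^u\big(1-2p-p\rho e^{(\rho-1)u}\big).$$
If $p=1/(2+\rho)$, the unique global maximizer of $\psi$ is $0$. At $\delta=0$, the assortments $\{a,a_1\}$ and $\{a,a_2\}$ clear at $0$, whereas $\{a\}$ and $\{a,a_1,a_2\}$ do not.

Fix $p$ slightly above $1/(2+\rho)$. The first two assortments remain strictly better than the last two, and now $\psi'(0)<0$. By continuity, for small $\delta$ the best response is whichever of $\{a,a_1\}$ and $\{a,a_2\}$ has the lower clearing point.

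- If $b'$ is absent, total demand at $u=0$ is $1-\delta$, so both clearing points are positive. There $x_{a_2}>x_{a_1}$, and A chooses $a_2$.
- If $b'$ is present, total demand at $u=0$ is $1+\delta$, so both clearing points are negative. There $x_{a_1}>x_{a_2}$, and A chooses $a_1$.

*Retailer B.* As $\delta\to0$, the interval in (2) shrinks to $\{0\}$. The break-even profit of $b'$ therefore tends to $1/(3+\rho)$ against $\{a,a_1\}$, and to the smaller number $1/(2+2\rho)$ against $\{a,a_2\}$. Fix $p'$ strictly between these limits. For small $\delta$, B strictly prefers to omit $b'$ against $a_1$ and to offer it against $a_2$.

No profile is consistent with both retailers' responses. ■

### A.3. Proof of Proposition 2.

Let $C_r(S_r)=\sum_{j\in S_r}p_jw_j$. Retailer $r$ earns $C_r(S_r)e^{\alpha^{(r)}u}$, where $u$ is the clearing point. On profiles of nonempty assortments, define
$$\Phi=u+\sum_{r}\frac{\ln C_r(S_r)}{\alpha^{(r)}}.$$
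A deviation by retailer $r$ changes $\Phi$ by $1/\alpha^{(r)}$ times the change in its log profit. An empty assortment earns zero. Hence a maximizer of $\Phi$ is an equilibrium, and a maximizer among profit-nested profiles is a nested equilibrium. ■

### A.4. Proofs of Lemma 2 and Theorem 1.

**Proof of Lemma 2.** It suffices to add one rival product $j\notin T$. Replace $E_T$ by $E_t=E_T+tx_j$ for $t\in[0,1]$. By the implicit function theorem, each $\pi_k(t)$ is continuously differentiable, with
$$\frac{d\pi_k}{dt}=-x_j(u_k)\mu_k,\qquad \mu_k=\frac{R_k'(u_k)}{X_k'(u_k)+E_t'(u_k)}.$$
We claim that, for $1\le k<h$,
$$\pi_k(t)\ge\pi_{k+1}(t)\quad\Longrightarrow\quad \frac{d\pi_h}{dt}>\frac{d\pi_k}{dt}. \tag{4}$$

Fix $t$, and let $D=X_k+E_t$ and $\phi=R_k'/D'$. For each $i\in\mathcal N_k$, the function $D'/(x_i'x_j)$ is a nonnegative combination of the functions $x_l'/(x_i'x_j)$. It is therefore non-increasing by Assumption 2. Taking reciprocals and summing with weights $p_i$ shows that $\phi x_j$ is non-decreasing.

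Since $\phi(u_k)=\mu_k$, for $u\in[u_h,u_k]$ we obtain
$$\phi(u)\le\frac{\mu_kx_j(u_k)}{x_j(u)}\le\bar\mu:=\frac{\mu_kx_j(u_k)}{x_j(u_h)}.$$
The second inequality is strict when $u>u_h$. If $\pi_k\ge\pi_{k+1}$, formula (2) now gives $q_{k+1}<\bar\mu$.

Next,
$$\mu_h=\frac{\phi(u_h)D'(u_h)+\sum_{i\in\mathcal N_h\setminus\mathcal N_k}p_ix_i'(u_h)}{D'(u_h)+\sum_{i\in\mathcal N_h\setminus\mathcal N_k}x_i'(u_h)}.$$
This is an average, with positive weights, of $\phi(u_h)\le\bar\mu$ and of unit profits at most $q_{k+1}<\bar\mu$. Hence $\mu_h<\bar\mu$, which proves (4).

Let $h$ be the lowest best level at $t=0$, so $\pi_h(0)>\pi_k(0)$ for all $k<h$. Suppose that one of these strict inequalities first fails at some $t\in(0,1]$, say for level $k$. Then $\pi_k(t)=\pi_h(t)\ge\pi_{k+1}(t)$, and the left derivative of $\pi_h-\pi_k$ at $t$ is nonpositive. This contradicts (4). Thus no level below $h$ is best at $t=1$. ■

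**Proof of Theorem 1.** When $c=1$, the acceptable levels are the best levels. We claim that each retailer is always at or below its lowest best level. This holds initially. A selected retailer is then strictly below its lowest best level and moves exactly to it. By Lemma 2, the move preserves the claim for the other retailers. Hence the algorithm does not fail.

Consider any nested equilibrium, in which a given retailer uses level $k^*$ against $T^*$. Suppose that the algorithm's profile is contained, retailer by retailer, in this equilibrium. Then the retailer faces some $T\subseteq T^*$. By Lemma 2, its next move ends at a level at most $k^*$. Containment holds initially, so it holds throughout. At termination, the retailer earns $M(T)\ge M(T^*)$. ■

### A.5. Proof of Theorem 2.

Retailer A has products $a,a'$ and retailer B has products $b,b'$. Set $p_a=p_b=1$ and
$$x_0=e^{\rho u},\qquad x_a=x_{b'}=\delta e^{u},\qquad x_{a'}=x_b=\delta e^{\rho u}.$$
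We keep $\rho$ fixed and let $\delta\to0$. When $n$ products are offered, the clearing point is $-n\delta/\rho+O(\delta^2)$.

Consider either retailer, and let $\alpha$ be the scale parameter of its product of profit 1. For $k=1$ and $u=O(\delta)$, the function $\phi$ in (2) satisfies
$$\phi(u)=\frac{\alpha\delta}{\rho}\Big[1+(\alpha-\rho)u-\frac{\delta}{\rho}\Big(\alpha+\sum_{i\in T}\alpha_i\Big)+O(\delta^2)\Big].$$
The interval $[u_2,u_1]$ has length $O(\delta)$, and $D'$ is constant on it up to a factor $1+O(\delta)$. The $D'$-weighted average of $u$ is therefore $-(|T|+\frac32)\delta/\rho+O(\delta^2)$. The break-even profit is
$$\theta(T)=\frac{\alpha\delta}{\rho}+\frac{\alpha\delta^2}{\rho^2}\Big[(\rho-\alpha)\big(|T|+\tfrac32\big)-\alpha-\sum_{i\in T}\alpha_i\Big]+O(\delta^3).$$
Adding a rival product $j$ changes it by $\alpha\delta^2(\rho-\alpha-\alpha_j)/\rho^2+O(\delta^3)$.

For A, we have $\rho-\alpha_a-\alpha_{b'}=\rho-2>0$. For B, we have $\rho-\alpha_b-\alpha_{a'}=-\rho<0$. Hence, for small $\delta$, we can choose $p_{a'},p_{b'}\in(0,1)$ such that
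$$\theta_A(\{b\})<p_{a'}<\theta_A(\{b,b'\}),\qquad \theta_B(\{a,a'\})<p_{b'}<\theta_B(\{a\}).$$
Now A wants to offer $a'$ exactly when $b'$ is absent, and B wants to offer $b'$ exactly when $a'$ is present. All these preferences are strict, so there is no nested equilibrium. By Lemma 1(d), every unrestricted best response in this market is profit-nested. Thus there is no equilibrium either. ■

## B. Proofs for Section 5

### B.1. Proof of Lemma 3.

The added demand $\Delta=E_{T'}-E_T$ is non-decreasing. Put $z=u_h(T')$, so that $z\le u_h(T)\le u_k(T)$. Then
$$\Delta(z)=1-s_h(T')-E_T(z)\ge s_h(T)-s_h(T')\ge s_k(T).$$
It follows that
$$E_{T'}(u_k(T))=1-s_k(T)+\Delta(u_k(T))\ge1.$$
Every clearing point against $T'$ is therefore at most $u_k(T)$. For $j\le k$, this gives
$$\pi_j(T')=R_j(u_j(T'))\le R_k(u_k(T))=\pi_k(T). \qquad ■$$

### B.2. Proof of Theorem 3.

Put $C=2+2\ln(1/\varepsilon)$. Condition (3) implies $c>C$.

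Fix a retailer, and call each occasion on which it is selected a *turn*. Its rivals' product set can only grow from one turn to the next. Call a turn *upward* if some best level is above the current level, and *downward* otherwise. At a downward turn, all best levels are strictly below the current one.

An upward turn cannot fail, and the retailer's first turn is upward. It therefore suffices to consider an upward turn followed by a nonempty run of consecutive downward turns, and to show that no turn in the run fails.

At any downward turn, with current level $\ell$ and rival set $T'$, we have
$$s_\ell(T')>\varepsilon. \tag{5}$$
Otherwise, Lemma 1(c) and (3) would give $M(T')\le c\,\pi_\ell(T')$, and level $\ell$ would be acceptable.

Let $T$ be the rival set at the upward turn, and let $k+1$ be the level reached in that turn. Below, $M$, $\pi_i$ and $s_i$ without an argument refer to $T$. We use three facts.

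- Level $k\ge1$ was either left or skipped in this turn, so $\pi_k<M/c$.
- Some best level $k^*$ against $T$ satisfies $k^*\ge k+1$, because the turn was upward and best levels are acceptable.
- The first downward turn starts at level $k+1$, so (5) and Lemma 1(a) give $s_{k+1}>\varepsilon$.

**Step 1.** We find a level $h>k$ such that
$$q_h(s_h-s_k)\ge\frac Mc\qquad\text{and}\qquad q_h\ge\frac{c-C}{c}\,M. \tag{6}$$
Let $h$ be the lowest level above $k$ that satisfies the first inequality. If there is none, temporarily put $h=K+1$. For $k<i<h$,
$$q_is_i=q_i(s_i-s_k)+q_is_k<\frac Mc+\pi_k<\frac{2M}c.$$
Applying Lemma 1(b) to consecutive levels gives, for the same $i$,
$$
\begin{aligned}
\pi_i&\le\pi_k+q_{k+1}(s_{k+1}-s_k)+\sum_{t=k+2}^{i}q_t(s_t-s_{t-1})\\
&<\frac{2M}{c}\Big(1+\sum_{t=k+2}^{i}\frac{s_t-s_{t-1}}{s_t}\Big)
\le\frac{2M}{c}\Big(1+\ln\frac{s_i}{s_{k+1}}\Big)\le\frac{CM}{c}.
\end{aligned}
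$$
The bound $\pi_i<CM/c$ also holds for $i=k$. Since $C<c$, none of the levels $k,\dots,h-1$ is best. Thus $h\le k^*\le K$, so $h$ is an actual level. Finally, Lemma 1(b) gives
$$M=\pi_{k^*}\le\pi_{h-1}+q_h\le\frac{CM}{c}+q_h,$$
which proves (6).

**Step 2.** Consider a turn in the run that starts at a level $\ell$ with $k<\ell\le h$. Let $T'$ be its rival set. We claim that $h$ is acceptable against $T'$.

Suppose not. By Lemma 1(a) and (6),
$$q_hs_h(T')\le\pi_h(T')<\frac{M(T')}{c}\le\frac Mc\le q_h(s_h-s_k).$$
Lemma 3 then yields $\pi_j(T')\le\pi_k<M/c$ for all $j\le k$.

Each level $j$ with $k<j<\ell$ was left or skipped earlier in the run. It was therefore unacceptable against some $T''$ with $T\subseteq T''\subseteq T'$, and
$$\pi_j(T')\le\pi_j(T'')<\frac{M(T'')}{c}\le\frac Mc.$$

Thus all levels below $\ell$ earn less than $M/c$ against $T'$. The turn is downward, so $M(T')<M/c$. Level $\ell$ is unacceptable, so $\pi_\ell(T')<M/c^2$. On the other hand, (5), (6) and (3) give
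$$\pi_\ell(T')\ge q_\ell s_\ell(T')>\varepsilon q_h\ge\frac{\varepsilon(c-C)}{c}\,M\ge\frac{M}{c^2}.$$
This contradiction proves the claim.

Since $h$ is acceptable and $\ell$ is not, we have $h>\ell$. The turn therefore succeeds and ends at a level at most $h$. The run starts at level $k+1\le h$, so by induction none of its turns fails.

**Step 3.** It remains to verify the two choices of $c$.

For $c=4\sqrt\rho$, take $\varepsilon=1/(2\rho)$. Bernoulli's inequality gives $(1-\varepsilon)^{-\rho}\le2\le c$. With $z=\sqrt\rho$, the second condition in (3) becomes
$$\tfrac72z-2-2\ln2-4\ln z\ge0.$$
The left side is minimized at $z=8/7$, where it equals $2-2\ln2-4\ln(8/7)>0.07$.

For $c=(1+\eta)g(\rho)$ with fixed $\eta>0$, take $\varepsilon=1-c^{-1/\rho}$. The first condition holds with equality. As $\rho\to\infty$, we have $\varepsilon\sim(\ln\rho)/(2\rho)$ and $C=O(\ln\rho)=o(c)$. Hence $\varepsilon c(c-C)\to(1+\eta)^2>1$. ■

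### B.3. Proof of Theorem 4.

Write $y=e^{\rho u}$ and $L=\ln\rho$. The two claims use the following parameters.

| | $\Lambda$ | $H(y)$ | $G=\sqrt{\rho/\Lambda}$ |
|---|---|---|---|
| general marginals | $L/2$ | $\min\{y,\,y^{1/\rho}\}$ | $g(\rho)$ |
| MEM | $L^2/2$ | $y^{1/L}$ | $\sqrt{2\rho}/L$ |

Put $w=\Lambda e^{\Lambda}/\rho$, so $w\ge\rho^{-1/2}$ for large $\rho$. Retailer A has products $a,a'$ and retailer B has products $b,b'$, specified as follows.

| alternative | $a$ | $a'$ | $b$ | $b'$ | $0$ |
|---|---|---|---|---|---|
| curve | $\rho^{-3}y$ | $y^{1/\rho}$ | $\delta H(y)$ | $wy$ | $\delta y^{1/\rho}$ |
| unit profit | $\rho$ | $1$ | $1/\delta$ | $G$ | – |

For large $\rho$, all curves satisfy (1), and in the MEM case they are all exponential in $u$. For $\delta<1/G$, the profit-nested assortments are $\{a\}$ and $\{a,a'\}$ for A, and $\{b\}$ and $\{b,b'\}$ for B.

A retailer with an empty assortment earns zero and can obtain a positive profit. We therefore consider only profiles in which both assortments are nonempty.

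For fixed $\rho$, first take the limit $\delta\to0$. Alternatives $b$ and $0$ disappear from the clearing equation, and product $b$ contributes $H(y)$ to B's profit when offered. There are four cases. In each, $o(1)$ refers to $\rho\to\infty$.

**Case 1: both $a'$ and $b'$ are offered.** The clearing equation gives
$$wy\le1-y^{1/\rho}\le\frac{\ln(1/y)}{\rho}.$$
If $y>e^{-\Lambda}$, the left side exceeds $\Lambda/\rho$ and the right side is below it. Hence
$$y\le e^{-\Lambda},\qquad wy\le G^{-2},\qquad H(y)\le\rho^{-1/2}. \tag{7}$$
So B earns at most $\rho^{-1/2}+1/G=(1+o(1))/G$. After B switches to $\{b\}$, the clearing point satisfies $(1-\rho^{-3})^\rho\le y\le1$, and B earns $1-o(1)$. Its gain is a factor of at least $(1-o(1))G$.

**Case 2: $a'$ is offered and $b'$ is not.** Here $y\le1$, so A earns at most $1+\rho^{-2}$. By switching to $\{a\}$, it takes the whole market and earns $\rho$.

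**Case 3: $b'$ is offered and $a'$ is not.** Here A offers $\{a\}$ and $y\le1/w$, so A earns at most $\rho^{-2}/w\le\rho^{-3/2}$. If it switches to $\{a,a'\}$, then (7) applies. Product $a'$ obtains a share of at least $1-G^{-2}-\rho^{-3}$, so A earns at least $1-o(1)$.

**Case 4: neither $a'$ nor $b'$ is offered.** Here $y=\rho^3$ and B earns $H(\rho^3)$. This equals $1+o(1)$ for general marginals and $e^3$ for MEM. By switching to $\{b,b'\}$, B earns at least
$$\frac{Gw}{w+\rho^{-3}}=(1-o(1))G.$$

In Cases 2 and 3, the gain exceeds $G$ for large $\rho$. Thus, at every profile, some profit-nested deviation gains a factor of at least $(1-o(1))g(\rho)$ in the general construction. In the MEM construction, the factor is at least $(1-o(1))e^{-3}\sqrt{2\rho}/L$.

Since $\sqrt2\,e^{-3}>1/15$, both inequalities claimed in the theorem hold strictly in the limit $\delta\to0$ once $\rho$ is large. For such a $\rho$, there are finitely many profiles, and their profits converge as $\delta\to0$. The strict inequalities therefore persist for all sufficiently small $\delta>0$. ■
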